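# BEST THRESHOLDING BASES FOR LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholding bases for inverse problems are usually designed to nearly diagonalize the noise covariance. We ask instead which orthonormal basis gives the smallest risk. For every linear operator on $\mathbb R^n$ and every weighted $\ell^1$ ball, we compute the smallest oracle risk over all orthonormal bases within a factor $O(\log n)$, and we construct a basis that reaches this value. For the circular deconvolution of bounded variation signals, this risk depends, up to logarithms, only on the histogram of the modulus of the transfer function in each octave.

Near diagonalization can be harmful. For an explicit blur of $N\times N$ images whose total variation is at most $N$ times the noise level, thresholding in our basis is minimax up to a constant, with a normalized risk of order $(\log N/N^2)^{1/3}$. In every basis with a bounded conditioning factor, this risk is at least of order $(N\log N)^{-4/7}$.

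## 1. INTRODUCTION

A signal $f\in\mathbb R^n$ is observed through a known linear operator $U$, in a Gaussian white noise $W$ of known variance $\sigma^2>0$:

$$Y=Uf+W. \tag{1}$$

When $U$ is invertible, $X=U^{-1}Y$ is the sum of $f$ and a Gaussian noise of covariance

$$K=\sigma^2(U^*U)^{-1}. \tag{2}$$

Knowing only that $f$ belongs to a set $\Theta$, we estimate it by thresholding the coefficients of $X$ in an orthonormal basis.

In white noise, thresholding nearly matches an oracle [DJ94], and Donoho showed that an unconditional basis of the signal class is essentially the best basis [Don93]. In colored noise, Kalifa and Mallat [KM99, KM03], extending [Don95], proved that thresholding is nearly minimax if $\Theta$ is orthosymmetric in the basis and a conditioning factor $\lambda_{\mathcal B}$ is bounded. They built mirror wavelets for filters with a zero at the highest frequency. Later work used other systems adapted to the operator [CD02, EFL20], or estimators that are not diagonal in a single basis [NCB04, JN18, AM20]. To our knowledge, two questions have not been addressed. How well can thresholding do in the best of all orthonormal bases? Must that basis nearly diagonalize the noise?

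Section 2 answers the first question for an arbitrary operator and a weighted $\ell^1$ ball, up to logarithms. The basis is obtained from a Haar system with chosen signs and one block reflection. Section 3 makes the answer explicit for the deconvolution of bounded variation signals. It then answers the second question: for some blurs, minimax thresholding is possible, but only in bases whose conditioning factor grows like a power of the image size.

## 2. BEST BASIS ESTIMATION IN GAUSSIAN NOISE

We write $a\lesssim b$ if $a\le Ab$ for a constant $A$, and $a\sim b$ if also $b\lesssim a$. In this section all constants are absolute. We suppose $n\ge2$ and set $L=1+\log n$. The orthogonal projector on a subspace $G$ is $P_G$.

The operator $U$ may be singular. Let $\mathcal H=(\ker U)^\perp$, define $X$ with the pseudo-inverse of $U$, and define $K$ by (2) on $\mathcal H$. Put

$$|h|_K=\langle Kh,h\rangle^{1/2}\ \text{ if } h\in\mathcal H,\qquad |h|_K=\infty\ \text{ otherwise.}$$

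### 2.1. Diagonal Risks

In an orthonormal basis $\mathcal B=\{g_m\}$, the noise levels are $\sigma_m=|g_m|_K$. A diagonal estimator has the form $\sum_m d_m(\langle X,g_m\rangle)g_m$, with $d_m=0$ when $\sigma_m=\infty$. We compare three minimax quadratic risks over $\Theta$:

- $r_n(\Theta)$, among all estimators;
- $r_d(\mathcal B,\Theta)$, among diagonal estimators with arbitrary functions $d_m$;
- $r_t(\mathcal B,\Theta)$, among soft thresholdings with thresholds $T_m\in\{\sigma_m\sqrt{2\log n},\infty\}$.

The oracle risk is

$$r_p(\mathcal B,f)=\sum_m\min(\langle f,g_m\rangle^2,\sigma_m^2),\qquad r_p(\mathcal B,\Theta)=\sup_{f\in\Theta}r_p(\mathcal B,f).$$

It is within a factor 2 of the risk $r_{\inf}$ of [KM99]. The following comparison is standard.

**Lemma 1** *Let $\Theta$ be convex and symmetric. Let $R'\le L\,r_p(\mathcal B,\Theta)$ be the oracle risk computed with $LK$ in place of $K$. Then*

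$$\tfrac1{11}\,r_p(\mathcal B,\Theta)\le r_d(\mathcal B,\Theta)\le r_t(\mathcal B,\Theta)\lesssim R'.$$

*Proof.* Fix $f\in\Theta$ and write $\beta_m=\langle f,g_m\rangle$. Draw the signal $af$, where $a$ has density $\cos^2(\pi a/2)$ on $[-1,1]$. The van Trees inequality [GL95] bounds the Bayes risk of coordinate $m$ from below by $(\sigma_m^{-2}+\pi^2\beta_m^{-2})^{-1}$. This gives the first inequality.

For the last one, take $T_m=\infty$ exactly when $L\sigma_m^2>R'$. The squared error is then $\beta_m^2=\min(\beta_m^2,L\sigma_m^2)$. For the other $m$, with noise coefficient $Z_m$, the error is at most $\min(|\beta_m|,2T_m)+(|Z_m|-T_m)_+$. The last term has mean square at most $\sigma_m^2/n\le R'/n$. ∎

### 2.2. Risk in the Best Basis

Let $\{e_x\}$ be an orthonormal basis, write $f_x=\langle f,e_x\rangle$, and fix weights $0<c_x<\infty$. We consider

$$\Theta=\Big\{f:\ \sum_x|f_x|/c_x\le1\Big\}. \tag{3}$$

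No relation is assumed between $\{e_x\}$ and $U$, so the noise level of $e_x$ may be huge or infinite. We replace it by the smallest noise level of a nearby vector, as in the trade-off of Backus and Gilbert [BG70]:

$$s_x(R)=\min\{|h|_K:\ \|h-e_x\|^2\le R/c_x^2\}.$$

The function

$$\Phi(R)=\sup_{f\in\Theta}\sum_x\min\big(f_x^2,s_x(R)^2\big)$$

is nonincreasing, and positive for small $R$. Define

$$\rho=\inf\{R>0:\ \Phi(R)\le R\}.$$

**Theorem 1** *For every operator $U$ and every set (3), all orthonormal bases satisfy $r_p(\mathcal B,\Theta)\ge\rho/(48L)$, and there is one for which $r_p(\mathcal B,\Theta)\lesssim\rho$. Consequently*

$$\rho/L\lesssim\inf_{\mathcal B}r_d(\mathcal B,\Theta)\le\inf_{\mathcal B}r_t(\mathcal B,\Theta)\lesssim L\rho .$$

The optimization over the orthogonal group thus reduces to $n$ separate Tikhonov problems. No conditioning factor appears. The last assertion follows from the first two by Lemma 1. Both of those are proved below, and we shall use the elementary inequality

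$$\min\big(a^2,(b+c)^2\big)\le4b^2+2|a|c\qquad(b,c\ge0). \tag{4}$$

### 2.3. A Lower Bound in Every Basis

Fix $\mathcal B$, and let $R=r_p(\mathcal B,\Theta)$ and $g_{mx}=\langle g_m,e_x\rangle$. Call a pair $(m,x)$ *visible* if $c_x|g_{mx}|\ge\sigma_m$. Testing the oracle on $c_xe_x$ gives

$$\sum_{m:\ (m,x)\text{ not visible}}g_{mx}^2\le R/c_x^2. \tag{5}$$

The next lemma controls the visible pairs. It removes cancellations with heavy tailed random multipliers, a device familiar from $\ell^1$ embeddings [Ind06].

**Lemma 2** *Let $f\in\Theta$, and let $b_m$ be the sum of $|f_x\,g_{mx}|$ over the $x$ such that $(m,x)$ is visible. Then*

$$\sum_{m:\ \sigma_m<\infty}\min(\sigma_m^2,\sigma_mb_m)\le12LR.$$

*Proof.* Put $\theta_x=|f_x|/c_x$. Draw a signal $\xi$ with coordinates $\xi_x=\pm c_x\min(1,\theta_x/\tau_x)$, where the signs are uniform, the $\tau_x$ are uniform on $(0,1)$, and all are independent. Then $M=\sum_x|\xi_x|/c_x$ satisfies

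$$\mathsf E M=\sum_x\theta_x\big(1+\log(1/\theta_x)\big)\le L.$$

Condition on the $\tau_x$. Each term of $M$ is at most 1, so the coordinates can be packed into at most $2M+1$ groups, each of which defines a signal in $\Theta$. These signals are independent and symmetric. For independent symmetric variables $\eta_l$, Jensen's inequality applied to their signs gives

$$\mathsf E\min\Big(\big(\textstyle\sum_l\eta_l\big)^2,\sigma_m^2\Big)\le\sum_l\mathsf E\min(\eta_l^2,\sigma_m^2).$$

Hence $\mathsf E\,r_p(\mathcal B,\xi)\le(2L+1)R\le3LR$.

For a visible pair, the event $|\xi_xg_{mx}|\ge\sigma_m$ has probability $\min(1,|f_xg_{mx}|/\sigma_m)$. For a given $m$, at least one of these independent events occurs with probability at least $\frac12\min(1,b_m/\sigma_m)$. If one occurs, changing the sign of that term shows that $|\langle\xi,g_m\rangle|\ge\sigma_m$ with conditional probability at least $1/2$. Therefore $\mathsf E\,r_p(\mathcal B,\xi)\ge\frac14\sum_m\min(\sigma_m^2,\sigma_mb_m)$. ∎

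*Proof of the lower bound in Theorem 1.* Fix $f\in\Theta$, let $I=\{m:b_m>\sigma_m\}$, and put

$$h'_x=\sum_{m\in I}g_{mx}g_m,\qquad h''_x=\sum_{m\notin I,\ (m,x)\text{ visible}}g_{mx}g_m.$$

By (5), $s_x(R)\le|h'_x|_K+|h''_x|_K$. Orthogonality of the matrix $(g_{mx})$ and the triangle inequality give respectively

$$\sum_x|h'_x|_K^2=\sum_{m\in I}\sigma_m^2,\qquad \sum_x|f_x|\,|h''_x|_K\le\sum_{m\notin I,\ \sigma_m<\infty}\sigma_mb_m.$$

By (4) and Lemma 2, $\Phi(R)\le48LR$. Since $\Phi$ is nonincreasing, $\rho\le48LR$. ∎

### 2.4. Reflected Haar Bases

Suppose that $|h|_K^2\le R\|h\|^2$ on a subspace $G\subset\mathcal H$. Define on $\mathbb R^n$ the Euclidean norm

$$|v|_G^2=|P_Gv|_K^2+R\|v-P_Gv\|^2\le R\|v\|^2. \tag{6}$$

The following lemma finds orthonormal vectors inside $G$ in which the $e_x$ remain sparse, whatever the position of $G$.

**Lemma 3** *Given numbers $w_x\in(0,1]$, there is an integer $\nu$, depending only on them, with $\lfloor\sum w_x\rfloor\le\nu\le8\sum w_x$ and the following property. Suppose that $G$ is as above, that $\dim G^\perp\le\nu$, and that $|e_x|_G^2\le\kappa Rw_x$ for all $x$, with $\kappa\ge1$. Then $G$ contains $n-\nu$ orthonormal vectors $g_i$ such that*

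$$e_x=\sum_ia_{xi}g_i+z_x,\qquad\sum_i|a_{xi}|\,|g_i|_K\le84\sqrt{\kappa Rw_x},\qquad\|z_x\|\le9\sqrt{\kappa w_x}.$$

*Moreover $|g_i|_K^2\le18\kappa R\max_xw_x$.*

*Proof. Step 1: a Haar system with chosen signs.* Let $j_x\ge0$ be the largest integer with $2^{-j_x}\ge\min(1,4w_x)$, so that $w_x\le2^{-j_x}\le8w_x$. Place $e_x$ at level $j_x$ with label 0.

Process the levels $j\ge1$ in decreasing order. At level $j$, pair up the vectors that have the same label $l$. For a pair $\phi,\phi'$, form the two vectors $(\phi\pm\phi')/\sqrt2$. The one with the smaller norm $|\cdot|_G$ moves to level $j-1$ with label $\min(l+1,j-1)$, and the other is output. A vector left without a partner is also output.

Let $\psi_i$ be the outputs, let $\nu$ be the number of vectors at level 0, and let $\Lambda$ be their span. The $\psi_i$ form an orthonormal basis of $\Lambda^\perp$, and $\nu$ depends only on the $j_x$.

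Give mass $2^{-j}$ to a vector at level $j$. Only unpaired vectors lose mass. There are at most $j+1$ labels at level $j$, so the total loss is at most $\sum_{j\ge1}(j+1)2^{-j}=3$. If $n_0$ indices have $j_x=0$ and $w'$ is the sum of the other $w_x$, then

$$8\sum w_x\ge\nu\ge n_0+\max(0,4w'-3)\ge\Big\lfloor\sum w_x\Big\rfloor.$$

By the parallelogram law, the squared norm of a vector that moves is at most the mean of those of its parents. By induction, a vector at level $j$ with label $l$ has $|\phi|_G^2\le\kappa R2^{-j-l}$. An output made from such vectors satisfies twice this bound. Also $|\psi_i|_G^2\le2\max_x|e_x|_G^2$.

The vectors of a level have disjoint supports in the basis $\{e_x\}$. Thus $e_x$ meets at most one of them at each level $j\le j_x$. That vector has label $\min(j_x-j,j)$, and its inner product with $e_x$ is $\pm2^{-(j_x-j)/2}$. It follows that $\|P_\Lambda e_x\|^2\le8w_x$ and

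$$\sum_i|\langle e_x,\psi_i\rangle|\,|\psi_i|_G\le\sqrt{2\kappa R2^{-j_x}}\sum_{j\le j_x}2^{-\min(j_x-j,\,j)/2}\le28\sqrt{\kappa Rw_x}. \tag{7}$$

*Step 2: a block reflection* (see [SP88]). Since $\dim G^\perp\le\dim\Lambda$, a singular value decomposition gives an orthonormal basis $v_k$ of $G^\perp$ and orthonormal vectors $v'_k\in\Lambda$ with $\langle v_k,v'_l\rangle=0$ for $k\ne l$ and $\langle v_k,v'_k\rangle\ge0$. The vectors $v_k+v'_k$ are orthogonal, with squared norms at least 2.

Let $Q$ be $-\mathrm{Id}$ on their span and $\mathrm{Id}$ on its orthogonal complement. Then $Qv_k=-v'_k$, and

$$\|Qv-v\|^2\le2\sum_k\langle v,v_k+v'_k\rangle^2\le4\|P_{G^\perp}v\|^2+4\|P_\Lambda v\|^2. \tag{8}$$

Since $Q$ is symmetric and maps $G^\perp$ into $\Lambda$, the vectors $g_i=Q\psi_i$ lie in $G$. By (6) and (8),

$$|g_i|_K=|Q\psi_i|_G\le|\psi_i|_G+2\sqrt R\,\|P_{G^\perp}\psi_i\|\le3|\psi_i|_G.$$

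Take $a_{xi}=\langle e_x,\psi_i\rangle$. Then $z_x=(e_x-Qe_x)+QP_\Lambda e_x$, and $\|P_{G^\perp}e_x\|^2\le\kappa w_x$ by (6). The stated bounds follow from (7) and (8). ∎

To pass to the risk, suppose that $f=v+\sum_ia_ig_i+z$, where the $g_i$ belong to $\mathcal B$ and $v$ is spanned by vectors of $\mathcal B$ whose variances add up to $t$. Then

$$r_p(\mathcal B,f)\le3\Big(t+\sum_i|a_i|\,|g_i|_K+\|z\|^2\Big). \tag{9}$$

Bounds on the last two terms are preserved by convex combinations. It is therefore enough to decompose the vertices $c_xe_x$ of $\Theta$.

*Proof of the upper bound in Theorem 1.* Let $R=2\rho$, so that $\Phi(R)\le R$. Put $\epsilon_x=R/c_x^2$ and $s_x=s_x(R)$. If $\epsilon_x\ge1$ then $s_x=0$. Otherwise, testing $\Phi$ on $c_xe_x$ gives $s_x^2\le R$. In both cases $s_x\le c_x$. Let $h_x$ achieve the minimum $s_x$.

*Step 1: the noisy coordinates.* Let $D_0=\{x:c_xs_x>3R\}$. If $\sum_{D_0}s_x/c_x>1$, some subset of $D_0$ has a sum in $[1/2,1]$. The signal with $f_x=s_x$ on that subset and $0$ elsewhere would give $\Phi(R)>3R/2$. So the signal with $f_x=s_x$ on $D_0$ belongs to $\Theta$, and

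$$\sum_{D_0}s_x^2\le R,\qquad\sum_{D_0}\epsilon_x\le1/9.$$

Start with $D=D_0$. As long as some $x\notin D$ satisfies $\sum_{y\in D}\langle h_y-e_y,e_x\rangle^2>2\epsilon_x$, add it to $D$. At the end,

$$2\sum_{D\setminus D_0}\epsilon_x\le\sum_{D}\|h_y-e_y\|^2\le\sum_D\epsilon_y.$$

Hence $\sum_D\epsilon_x\le2/9$. Since $s_x^2\le9R\epsilon_x$ outside $D_0$, we also have $\sum_Ds_x^2\le2R$.

The matrix $H$ with columns $h_y$, $y\in D$, therefore has all its singular values above $1/2$. Its range $E$ satisfies $P_E\le4HH^*$, which gives

$$\operatorname{tr}(KP_E)\le8R,\qquad\|P_Ee_x\|^2\le8\epsilon_x\quad(x\notin D). \tag{10}$$

*Step 2: the other coordinates.* For $x\notin D$ we have $\|P_Eh_x\|\le4\sqrt{\epsilon_x}$. By (10), the vector $\tilde h_x=h_x-P_Eh_x$ satisfies

$$\|\tilde h_x-e_x\|\le5\sqrt{\epsilon_x},\qquad|\tilde h_x|_K\le15\sqrt{R\epsilon_x}.$$

Diagonalize the form $|\cdot|_K^2$ on $\mathcal H\cap E^\perp$, and let $G$ be spanned by the eigenvectors with eigenvalue at most $R$. On $\mathcal H\cap E^\perp$ we have $|\cdot|_G\le|\cdot|_K$, so $|e_x|_G\le20\sqrt{R\epsilon_x}$ for $x\notin D$.

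Set $w_x=\min(1,400\epsilon_x)$ outside $D$ and $w_x=1$ on $D$. Then $|e_x|_G^2\le Rw_x$ for all $x$, and

$$\dim G^\perp=\sum_x\|P_{G^\perp}e_x\|^2\le\sum_x w_x.$$

Lemma 3 thus applies with $\kappa=1$. Let $\mathcal B$ contain the resulting vectors $g_i$ and an orthonormal basis of $E$, and complete it arbitrarily.

For $x\in D$, the vertex $c_xe_x$ is within $\sqrt R$ of $c_xh_x\in E$. For $x\notin D$, use Lemma 3 and $c_x\sqrt{w_x}\le20\sqrt R$. By (9) and (10), $r_p(\mathcal B,\Theta)\lesssim R$. ∎

## 3. DECONVOLUTION

Signals are now defined on $(\mathbb Z/N\mathbb Z)^d$, with $N=2^J\ge4$ and $n=N^d$. The operator $U$ is a circular convolution with a real filter $u$ such that $\hat u[0]\ne0$. The normalized Fourier vectors $\chi_k$ diagonalize $K$, with eigenvalues $\sigma_k^2=\sigma^2/|\hat u[k]|^2$, possibly infinite. The signal set is

$$\Theta_V=\Big\{f:\ \|f\|_V=\sum_y\|\nabla f[y]\|\le C\Big\},$$

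where $\nabla$ is the vector of first differences. We omit the factor $1/N$ used for images in [KM99].

### 3.1. Arbitrary Filters

For $1\le j\le J$, define the octave

$$\Omega_j=\{k\in(-N/2,N/2]^d:\ N2^{-j-1}<\|k\|_\infty\le N2^{-j}\}.$$

Let $n_j=|\Omega_j|$ and $C_j=C2^{j(1-d/2)}$. Let $S_j(m)$ be the sum of the $\sigma_k^2$ over $\Omega_j$ after the $m$ largest have been removed. With $\sigma_0^2=\sigma^2/|\hat u[0]|^2$, put

$$\rho_V=\sigma_0^2+\max_j\ \min_{0\le m\le n_j}\left\{C_j^2\,\frac m{n_j}+\min\left(S_j(m),\ C_j\sqrt{\frac{S_j(m)}{n_j}}\right)\right\}. \tag{11}$$

**Theorem 2** *For every such filter and all $C,\sigma>0$, with constants that depend only on $d$,*

$$\rho_V/L\lesssim\inf_{\mathcal B}r_p(\mathcal B,\Theta_V)\lesssim L^2\rho_V .$$

*The infima of $r_d$ and $r_t$ lie between constant multiples of $\rho_V/L$ and $L^3\rho_V$.*

Formula (11) does not change when the values $|\hat u[k]|$ are permuted within an octave. For a one-dimensional hyperbolic filter of degree $p\ge1$ and $C^2\sim N\sigma^2$, it gives $\rho_V/(N\sigma^2)\sim N^{-1/(2p+1)}$. This is the mirror wavelet rate of [KM99], without its logarithm. Up to logarithms, a suitable basis still reaches this rate when the small values of $|\hat u|$ are scattered arbitrarily over the last octave.

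*Proof.* We use the separable discrete periodic Meyer basis [Mal99], made of the constant $\chi_0$ and of wavelets $e_x$ of scales $1\le j\le J$. It has two standard properties.

(a) The wavelets of scale $j$ form $2^d-1$ families of $n2^{-jd}\sim n_j$ translates. Their spectrum lies in $\Omega_{j-1}\cup\Omega_j\cup\Omega_{j+1}$, and $|\langle e_x,\chi_k\rangle|^2\lesssim1/n_j$.

(b) At scale $j$, we have $\|e_x\|_V\lesssim C/C_j$ and $\sum_x|f_x|\lesssim(C_j/C)\|f\|_V$.

Property (b) follows from the rapid spatial decay of the wavelets. For its second half, divide the Fourier transform of $e_x$ by $e^{i\omega_l}-1$ in a direction $l$ where $e_x$ oscillates. This writes $e_x$ as a first difference of a function bounded by a constant times $2^{j(1-d/2)}(1+2^{-j}|y-y_x|)^{-d-1}$, where $y_x$ is the position of $e_x$. Summation by parts gives the claim.

*Lower bound.* Testing on large multiples of $\chi_0$ gives

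$$r_p(\mathcal B,\Theta_V)\ge\sum_{m:\ \langle\chi_0,g_m\rangle\ne0}|g_m|_K^2\ge|\chi_0|_K^2=\sigma_0^2,$$

by the triangle and Cauchy–Schwarz inequalities. By (b), $\Theta_V$ contains a ball (3) with $c_x\sim C_j$ at scale $j$ and any weight on $\chi_0$. Let $R=2\rho$ for this ball. By Theorem 1, it suffices to bound each minimum in (11) by a constant times $R$.

By translation invariance, $s_x(R)$ is constant on each family. Let $s$ be its largest value at the scales $j-1,j,j+1$. Suppose that it is reached on a family of size $n'$ and weight $c$. Testing $\Phi$ on $q$ equal coefficients of that family gives $\min(c^2/q,qs^2)\le R$ for $1\le q\le n'$. Optimizing over $q$,

$$\min(C_j^2,\ C_js,\ n_js^2)\lesssim R.$$

If the first term is the smallest, take $m=n_j$. Otherwise, let $h_x$ achieve $s_x(R)$, and let $x$ run over these three scales. For $k\in\Omega_j$ we have $\sum_x|\langle e_x,\chi_k\rangle|^2=1$. The number $m$ of $k\in\Omega_j$ with $\sum_x|\langle h_x-e_x,\chi_k\rangle|^2>1/4$ satisfies $m\lesssim n_jR/C_j^2$. For the other $k$, we have $\sum_x|\langle h_x,\chi_k\rangle|^2\ge1/4$. Hence $S_j(m)\le4\sum_x|h_x|_K^2\lesssim n_js^2$, as required.

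*Upper bound.* Put $\chi_0$ in the basis, at a cost $\sigma_0^2$, and work with signals of zero mean. By (b), those of $\Theta_V$ lie in a ball (3) with $c_x\sim JC_j$.

Let $m_j$ achieve the minimum in (11). In each octave, delete the $m_j$ noisiest frequencies and their opposites. Let $h_x$ be what remains of $e_x$. By (a), $\|h_x-e_x\|^2\lesssim\rho_V/C_j^2$.

Write $h_x=h'_x+h''_x$, where $h'_x$ is the part in the octaves with $S_j(m_j)\le\rho_V$. The other octaves have $C_j\sqrt{S_j(m_j)/n_j}\le\rho_V$. Thus

$$\sum_x|h'_x|_K^2\le J\rho_V,\qquad|h''_x|_K\lesssim\rho_V/C_j.$$

If $R$ is a large multiple of $J^2\rho_V$, the $h_x$ are admissible in the definition of $s_x(R)$, and (4) gives $\Phi(R)\le R$. Theorem 1 and Lemma 1 finish the proof. ∎

### 3.2. Images and the Price of Near Diagonalization

The conditioning factor $\lambda_{\mathcal B}\ge1$ is the smallest $\lambda$ such that

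$$\sum_m|g_m|_K^2\,\langle h,g_m\rangle^2\le\lambda\,|h|_K^2\qquad\text{for all }h\in\mathcal H, \tag{12}$$

with $\infty\cdot0=0$. For invertible $U$ this is the factor $\|K_d^{1/2}K^{-1}K_d^{1/2}\|_S$ of [KM99], where $K_d$ is the diagonal of $K$ in $\mathcal B$.

Let $d=2$, and let $\hat u[k]$ be the samples at $\omega=2\pi k/N$ of a fixed function on the torus with

$$|\hat u(\omega)|\sim\operatorname{dist}(\omega,\Gamma)^p,\qquad p\ge1. \tag{13}$$

Here $\Gamma$ is a finite union of disjoint smooth simple closed curves that avoid the origin. We suppose that $\Gamma$ contains both a line $\omega_1=\alpha$ and a point of nonzero curvature. An example with $p=1$ is a three-pixel motion blur followed by a five-point average:

$$\hat u(\omega)=\frac{1+2\cos\omega_1}{3}\cdot\frac{7+4\cos\omega_1+4\cos\omega_2}{15}. \tag{14}$$

Its zeros are the lines $\omega_1=\pm2\pi/3$ and an oval around $(\pi,\pi)$ on which $\cos\omega_1\le-3/4$. From now on, constants may depend on the function $\hat u$.

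**Theorem 3** *Under these assumptions, let $C=N\sigma$ and $\delta=(\log N/N^2)^{1/(2p+1)}$. For $N$ large enough, there is an orthonormal basis such that*

$$r_t(\mathcal B,\Theta_V)\sim r_n(\Theta_V)\sim C^2\delta\qquad\text{and}\qquad\lambda_{\mathcal B}\lesssim\delta^{1-2p}. \tag{15}$$

*Every orthonormal basis satisfies*

$$r_d(\mathcal B,\Theta_V)\gtrsim C^2\Big((N\log N)^4\,\lambda_{\mathcal B}^{1/(2p-1)}\Big)^{-1/(4p+3)}. \tag{16}$$

*In particular, $r_d(\mathcal B,\Theta_V)\lesssim r_n(\Theta_V)$ forces $\lambda_{\mathcal B}\gtrsim(\delta\log^6N)^{1-2p}$.*

For the blur (14), the smallest conditioning factor of a minimax thresholding basis is thus $N^{2/3}$, up to logarithms. If $\lambda_{\mathcal B}$ is bounded, every diagonal estimator loses a factor at least $N^{2/21}$, up to logarithms.

The proof uses the following count. The number of grid frequencies within distance $t$ of $\Gamma$ is $\lesssim nt+N$ for all $t$, and it is $\sim nt$ when $1/N\ll t\le1$. Note that $N\delta\to\infty$.

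*Proof of (15). The minimax lower bound.* Let $\beta\ne0$ be smooth and supported in $(0,1)$, and let $\ell=A/\delta\le N$ with $A$ a large constant. Consider the $N$ images that vanish outside one row, and equal

$$c\,C\ell^{-1}\beta(y_1/\ell)\cos(\alpha y_1)$$

on that row. For a small constant $c$ they belong to $\Theta_V$, because $\|f\|_V\le4\|f\|_1$. They are orthogonal, with $\|f\|^2\sim C^2/\ell$.

Their Fourier transforms are $O\big(C(1+\ell\operatorname{dist}(\omega_1,\pm\alpha))^{-p-1}\big)$, and $\hat u$ vanishes on both lines $\omega_1=\pm\alpha$. By (13),

$$\|Uf\|^2\lesssim C^2\ell^{-2p-1}=A^{-2p-1}\sigma^2\log N.$$

For $A$ large, Fano's inequality gives $r_n(\Theta_V)\gtrsim C^2\delta$.

*The basis.* Let $R=C^2\delta$. In view of Lemma 1, we bound the oracle risk for the covariance $LK$, whose eigenvalues are

$$L\sigma_k^2\sim R\,\big(\delta/\operatorname{dist}(\omega,\Gamma)\big)^{2p}.$$

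Put $\chi_0$ in the basis, at a cost $O(R)$, and work with images of zero mean. By (b), those of $\Theta_V$ lie in a wavelet ball (3) with $c_x\sim Cj^2$ at scale $j$.

Take $w_x=\delta/j^4$. The integer of Lemma 3 is then $\nu\sim n\delta$. Let $G^\perp$ be spanned by $\nu$ real eigenvectors with the largest eigenvalues. By the count above, the eigenvalues of $LK$ are $\lesssim R$ on $G$ and $\gtrsim R$ on $G^\perp$. The norm (6), defined with $LK$ and a constant multiple of $R$, therefore satisfies

$$|v|_G^2\sim\sum_k\min(L\sigma_k^2,R)\,|\langle v,\chi_k\rangle|^2 .$$

Since $2p>1$, the average of $\min(L\sigma_k^2,R)$ over $k$ is $O(R\delta)$. Only a bounded number of fine scales have a spectrum that comes near $\Gamma$. For these, (a) gives $|e_x|_G^2\lesssim R\delta$. At all other scales, $|e_x|_G^2\lesssim R\delta^{2p}\lesssim R\delta/j^4$.

Lemma 3 applies with a constant $\kappa$. Since $\dim G^\perp=\nu$, it gives an orthonormal basis $\{g_i\}$ of $G$, which we complete with the eigenvectors spanning $G^\perp$. As $c_x^2w_x\sim R$, (9) bounds the oracle risk for $LK$ by $O(R)$. Lemma 1 gives $r_t\lesssim R$.

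Finally, $L|g_i|_K^2\lesssim R\delta$ by Lemma 3, while all eigenvalues of $LK$ are $\gtrsim R\delta^{2p}$. The subspace $G$ is invariant under $K$, and the other basis vectors are eigenvectors. Hence (12) holds with $\lambda\lesssim\delta^{1-2p}$. ∎

*Proof of (16).* Normalize $C=4$ and $\sigma=4/N$, so that $\Theta_V$ contains the unit $\ell^1$ ball of the pixel basis. Suppose $\lambda=\lambda_{\mathcal B}<\infty$, and put $t=A\,r_d(\mathcal B,\Theta_V)$ with $A$ a large constant. By (15), $t\gg1/N$. We may assume that $Lt^{2p}$ is below a small constant, since (16) is otherwise immediate.

Let $g_m^\flat$ keep the entries of $g_m$ of modulus at least $\sigma_m=|g_m|_K$. Apply (5) and Lemma 2 to the pixel ball, with $f_x=1/n$. With Lemma 1, and $b_m=\|g_m^\flat\|_1/n$, this gives

$$\sum_m\|g_m-g_m^\flat\|^2\le\frac{11\,nt}{A},\qquad\sum_{m:\ \sigma_m<\infty}\min(\sigma_m^2,\sigma_mb_m)\lesssim Lt. \tag{17}$$

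*Step 1: curvature.* After exchanging the axes if necessary, $\Gamma$ contains a compact arc $\omega_2=\gamma(\omega_1)$, $\omega_1\in I$, with $\gamma''\ne0$. Let $\Delta$ be the set of grid frequencies with $\omega_1$ in the middle half of $I$ and $|\omega_2-\gamma(\omega_1)|\le t$. Then $|\Delta|\sim nt$. Let $P$ be the projector on the $\chi_k$ with $k\in\Delta$. We claim that

$$\|Pg\|^2\lesssim t\,\|g\|_{6/5}^2\le t\,\|g\|_1^{4/3}\|g\|^{2/3}. \tag{18}$$

The Stein–Tomas theorem [Ste93, Ch. IX] states that $\|\hat F\|_{L^2(\text{arc})}\lesssim\|F\|_{L^{6/5}(\mathbb R^2)}$ on a compact smooth arc of nonvanishing curvature. Applied to step functions, it gives the same bound for $\hat g(\omega)=\sum_{y\in[0,N)^2}g[y]e^{-iy\cdot\omega}$. Integrating over vertical translates of the arc yields $\int|\hat g|^2\lesssim t\|g\|_{6/5}^2$ on a strip of width $O(t)$. This strip can be chosen to contain the grid cells of $\Delta$.

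On each cell, the fundamental theorem of calculus in each variable gives

$$N^{-2}|\hat g(\omega)|^2\lesssim\sum_{a\in\{0,1\}^2}\int_{\text{cell}}|N^{-|a|}\partial^a\hat g|^2.$$

Each $N^{-|a|}\partial^a\hat g$ is the transform of a sequence bounded in modulus by $|g|$. Summing over $\Delta$ proves the first inequality in (18). The second is Hölder's inequality.

*Step 2: discarding indices.* Put $\mu_m=\|Pg_m\|^2/t$. Then

$$\sum_m\mu_m\sim n,\qquad\sigma_m^2\gtrsim N^{-2}t^{1-2p}\mu_m, \tag{19}$$

with constants independent of $A$. We discard three sets of indices, each of which carries a small fraction of $\sum\mu_m$.

First, discard the $m$ with $\|g_m-g_m^\flat\|^2\ge t\mu_m/4$. These include all $m$ with $\sigma_m=\infty$. By (17), they carry at most $44n/A$.

Second, discard the $m$ with $b_m>\sigma_m$. By (17) and (19), they carry $O(nLt^{2p})$.

Third, discard the $m$ with $\mu_m\le\mu_*$, where

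$$\mu_*=c\,t^{-1}\lambda^{-1/(2p-1)}$$

and $c$ is a small constant. By (12) and the min-max principle, the number of $m$ with $\sigma_m^2\ge v$ is at most the number of eigenvalues of $K$ that are at least $v/\lambda$. With (13) and (19), this gives

$$\#\{m:\mu_m>\mu\}\lesssim n\,(\lambda t^{2p-1}/\mu)^{1/(2p)}+N.$$

Integrating over $0<\mu<\mu_*$ shows that the third set carries $O\big(n(c^{1-1/(2p)}+c)\big)$.

*Step 3: the remaining indices.* They still satisfy $\sum\mu_m\gtrsim n$. For each of them, $\|Pg_m^\flat\|^2\ge t\mu_m/4$, so (18) gives $\|g_m^\flat\|_1\gtrsim\mu_m^{3/4}$. Summing over them and using (17) and (19),

$$Lt\gtrsim\sum\sigma_mb_m\gtrsim N^{-1}t^{1/2-p}\,\frac1n\sum\mu_m^{5/4}\gtrsim N^{-1}t^{1/2-p}\mu_*^{1/4}.$$

Hence $t^{4p+3}\gtrsim(NL)^{-4}\lambda^{-1/(2p-1)}$, which is (16). The last assertion of the theorem follows from $\delta^{4p+2}=N^{-4}\log^2N$. ∎

## 4. CONCLUSION

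Over a weighted $\ell^1$ ball, the risk of the best thresholding basis is determined, up to logarithms, by how much noise can be removed from each coordinate at the price of a small bias. The corresponding basis discards a noisy subspace and spreads the remaining noise over sparse vectors. For the blurs of Theorem 3, this reaches the minimax risk, which no basis with a bounded conditioning factor can do.

Three points remain open. We do not know whether the factor $\log n$ between the two oracle bounds of Theorem 1 is necessary. The trade-off (16) is shown to be sharp, up to logarithms, only at the minimax rate. Finally, the construction uses general matrix factorizations, and we give no fast transform comparable to the mirror wavelet filter bank.
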